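\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cd}{C_{\mathrm{disc}}}
\newcommand{\Ce}{C_{\mathrm{end}}}
\newcommand{\ecal}{\varepsilon_{\mathrm{cal}}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Total Variation Guarantees for Stochastic Localization\\ without an Accurate Denoiser}
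\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SLIPS algorithm samples from an unnormalized density by discretizing the Stochastic Localization SDE and estimating its drift by Monte Carlo. Kellermann proved that $\Ot(d/\varepsilon^2)$ steps give total variation error $\varepsilon$ if the drift is estimated accurately in $L^2$, which takes order $d/\varepsilon^2$ posterior samples per step. We show that the estimator only has to be approximately \emph{calibrated}, that is, dominated by the posterior in convex order. Every average of posterior samples is calibrated, however few and however correlated the samples are. Under this weaker hypothesis, $\Ot(d/\varepsilon)$ steps suffice for general targets, and $\Ot(\sqrt d/\varepsilon)$ steps suffice if the posteriors satisfy a Poincar\'e inequality. For general targets we prove that every algorithm needs $\Omega(d/\log^2 d)$ calls to such an estimator. We also bound the error of SLIPS with a single persistent MALA chain, with polynomial dependence on the dimension and as little as one MALA move per step.
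\end{abstract}

\section{Introduction}
We study the task of drawing a sample from a density $\pi\propto e^{-f}$ on $\R^d$, where $f$ is a $C^1$ function that can be evaluated. The algorithm we analyze is \emph{Stochastic Localization via Iterative Posterior Sampling} (SLIPS), due to Grenioux, Noble, Gabri\'e and Durmus \cite{GNGD}.

The classical tool for this task is Markov chain Monte Carlo (MCMC), for instance the Metropolis adjusted Langevin algorithm (MALA). It is well understood for log-concave targets \cite{DCWY} and can be very slow for multi-modal ones. Score-based generative models instead simulate a diffusion whose drift is a posterior mean, called the denoiser. Given an $L^2$-accurate denoiser, error $\varepsilon$ in total variation (TV) is reached with $\Ot(d/\varepsilon^2)$ evaluations \cite{BBDD}, and in fact with $\Ot(d/\varepsilon)$ \cite{LY}. Samplers with rejection steps need only $\Ot(d)$ \cite{CCDRa} or $\Ot(\sqrt d)$ evaluations \cite{CCCLWZ,WZ}, and the last bound is optimal \cite{XP}.

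Diffusion-based Monte Carlo samplers \cite{HDHMZ,GNGD} estimate the denoiser at every step by averaging $M$ posterior samples. Kellermann \cite{K} gave the first TV guarantee for SLIPS, with $\Ot(d/\varepsilon^2)$ steps. Like the diffusion results above, it requires an $L^2$ error of order $\varepsilon$. Already for a Gaussian target this forces $M\gtrsim d/\varepsilon^2$, whereas SLIPS is run in practice with fewer than a hundred correlated samples. Covering the ergodic averages of MALA without an exponential dependence on $d$ was left open in \cite{K}.

\paragraph{Contributions.}
We replace the $L^2$ error in the main theorem of \cite{K} by a smaller \emph{calibration error}, which vanishes for averages of posterior samples, and we improve the discretization term from $\sqrt{d/K}$ to $d/K$ for $K$ steps, up to logarithms. With exact posterior samples, the total number of samples falls from $d^2/\varepsilon^4$ to $d/\varepsilon$. The best bounds based on $L^2$ error give $d^2/\varepsilon^2$. Under a Poincar\'e inequality we obtain $\sqrt d/\varepsilon$. We then treat the persistent chain that SLIPS actually uses. Finally, we show that linear dependence on $d$ cannot be improved by any algorithm under our general hypothesis.

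\paragraph{Outline.}
Section~\ref{s:slips} recalls SLIPS and defines calibration. Section~\ref{s:main} states the guarantees and explains their proof. Section~\ref{s:opt} concerns optimality, Section~\ref{s:comp} compares our results with earlier work, and Section~\ref{s:concl} concludes. Proofs are in the Appendix.

\paragraph{Notation.}
The letter $C$ and the sign $\lesssim$ refer to universal constants, and $\Ot$ hides logarithmic factors. We write $G,G',G_k$ for standard Gaussian vectors independent of everything else, and $\|\psi\|_P$ for the $L^2(P)$ norm. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\TV\le H$ and $H^2\le\KL$.

\section{The SLIPS algorithm}\label{s:slips}

\subsection{Stochastic Localization and its discretization}
Let $X\sim\pi$, let $B$ be an independent Brownian motion, fix $\sigma>0$, and put $Y_t=tX+\sigma B_t$ and $p_t=\Law(Y_t)$. Given the path up to a time $t>0$, the law of $X$ is $q_t(\cdot|Y_t)$, where
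\[
q_t(dx|y)\propto\exp\big(\sigma^{-2}(\langle y,x\rangle-t|x|^2/2)\big)\,\pi(dx).
\]
This posterior has Gaussian tails for every $\pi$. Its mean is the denoiser $u_t(y)$, and $dY_t=u_t(Y_t)\,dt+\sigma\,d\bar B_t$ on $t>0$ for a Brownian motion $\bar B$.

Fix $0<t_0<\dots<t_K=T$ and put $\delta_k=t_{k+1}-t_k$. SLIPS starts from $\widetilde Y_{t_0}\sim\tilde p_{t_0}$ and iterates
\begin{equation}\label{e:slips}
\widetilde Y_{t_{k+1}}=\widetilde Y_{t_k}+\delta_k\hat u_k+\sigma\sqrt{\delta_k}\,G_k,
\end{equation}
where $\hat u_k$ estimates $u_{t_k}(\widetilde Y_{t_k})$. We write $\tilde p_T$ for the law of $\widetilde Y_T$ and $\tilde\pi_T$ for the law of the output $\widetilde Y_T/T$. In \cite{GNGD,K},
\begin{equation}\label{e:avg}
\hat u_k=\frac1M\sum_{j=1}^M X^k_j,
\end{equation}
where $(X_j^k)_{j\ge0}$ is a MALA chain for $q_{t_k}(\cdot|\widetilde Y_{t_k})$. The chain is \emph{persistent}, meaning that $X_0^{k+1}=X^k_M$.

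The \emph{log-SNR adapted discretization} is $t_k=t_0e^{kL/K}$ with $L=\log(T/t_0)$. Whenever we use it we assume $L\ge1$ and $K\ge\max\{L,2\}$. Then $\delta_k=ht_k$ with $L/K\le h\le 2L/K$.

\subsection{Calibrated estimators}
We call a random vector $U$ \emph{calibrated} for a law $q$ if it can be coupled with $X\sim q$ so that $\E[X|U]=U$. By Jensen's inequality, $\E\chi(U)\le\E\chi(X)$ then holds for all convex $\chi$. The mean of $q$ is calibrated, and so is a sample from $q$.

We allow any estimator in \eqref{e:slips} and describe it by its conditional law given the history $(\widetilde Y_{t_0},\dots,\widetilde Y_{t_k})=y_{0:k}$. These kernels and $\tilde p_{t_0}$ determine the law of the iterates. For each history, couple $\hat u_k$ with some $U_k$ that is calibrated for $q_{t_k}(\cdot|y_k)$, measurably in the history, and set
\[
\beta_k^2(y_{0:k})=\E\Big[\min\Big\{1,\frac{\delta_k}{\sigma^2}|\hat u_k-U_k|^2\Big\}\Big].
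\]
Up to scaling and truncation, the best choice gives a barycentric weak transport cost in the sense of \cite{GRST}.

For an average \eqref{e:avg}, let $\bar\nu_k$ be the conditional law of $X^k_J$ given the history, with $J$ uniform on $\{1,\dots,M\}$. Then one can achieve
\begin{equation}\label{e:w2}
\beta_k^2\le\sigma^{-2}\delta_k\,W_2^2\big(\bar\nu_k,\,q_{t_k}(\cdot|y_k)\big).
\end{equation}
Indeed, couple $X_J^k$ optimally with a posterior sample $X$ and take $U_k=\E[X|X^k_1,\dots,X^k_M]$. This is calibrated, and $\hat u_k-U_k=\E[X_J^k-X|X^k_1,\dots,X^k_M]$. The variance of the average does not appear in \eqref{e:w2}.

\section{Guarantees in TV distance}\label{s:main}
The following condition takes the place of $L^2$ accuracy. As in \cite{K}, it is imposed along the exact process.

\begin{assumption}\label{a:cal}
The couplings can be chosen so that $\sum_{k<K}\E\,\beta_k^2(Y_{t_0},\dots,Y_{t_k})\le\ecal^2$.
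\end{assumption}

\subsection{Main results}
Define
\[
\Cd=\frac{\delta_0}{t_0}+\sum_{k=1}^{K-1}\frac{(\delta_k-\delta_{k-1})_+}{t_k},\qquad
\Ce=\sum_{k=0}^{K-1}\frac{\delta_k^2}{t_k(T-t_k)},
\]
\[
\mathcal E=\TV(\tilde p_{t_0},p_{t_0})+\frac12\|\nabla\log\pi\|_{\pi}\sqrt{\frac{d\sigma^2}{T}}.
\]
The constant $\Cd$ and the two terms of $\mathcal E$ are those of \cite{K}, whose main theorem bounds $\TV(\tilde\pi_T,\pi)$ by $\mathcal E+\sqrt{d\Cd}+\sqrt T\varepsilon_0/\sigma$. Here $\varepsilon_0$ is the time-averaged $L^2$ error of the estimator.

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:cal}, for every target and every discretization,
\[
\TV(\tilde\pi_T,\pi)\le\mathcal E+C\min\big\{d(\Cd+\Ce),\sqrt{d\Cd}\big\}+C\ecal.
\]
\end{theorem}

\begin{corollary}\label{c:main}
Under Assumption~\ref{a:cal} and with the log-SNR adapted discretization,
\[
\TV(\tilde\pi_T,\pi)\le\mathcal E+C\,\frac{d\,L(L+\log K)}{K}+C\ecal.
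\]
If each $X_j^k$ in \eqref{e:avg} has the posterior as its law given the history, one can take $\ecal=0$. In that case $K=\Ot(d/\varepsilon)$ gives error $\mathcal E+\varepsilon$, for every $M\ge1$ and any dependence among the $M$ samples.
\end{corollary}

\begin{remark}
Up to the constant $C$, Theorem~\ref{t:main} contains \cite[Theorem 3.2]{K}, and it needs no moment of $\pi$. We read the $L^2$ assumption there in the mean-square form in which its proof uses it. Condition on the random seeds of the estimator, choose $U_k=u_{t_k}(y_k)$, and average over the seeds. The resulting average of $\ecal^2$ is at most $T\varepsilon_0^2/\sigma^2$.
\end{remark}

SLIPS was designed for the regime in which the posteriors are easy to sample. There the number of steps is sublinear in $d$.

\begin{assumption}\label{a:pi}
There is $\Lambda\ge1$ such that, for all $t\in[t_0,T]$ and $y\in\R^d$, the law $q=q_t(\cdot|y)$ satisfies $\mathrm{Var}_q(\psi)\le(\Lambda\sigma^2/t)\|\nabla\psi\|_q^2$ for all smooth $\psi$.
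\end{assumption}

\begin{theorem}\label{t:pi}
Let Assumption~\ref{a:pi} hold and put $\tilde\varepsilon_{\mathrm{cal}}^2=\sum_{k<K}\E\,\beta_k^2(\widetilde Y_{t_0},\dots,\widetilde Y_{t_k})$, with the error now measured along the iterates. With the log-SNR adapted discretization,
\[
\TV(\tilde\pi_T,\pi)\le\mathcal E+C\Lambda^2\,\frac{(\sqrt d+\log K)\,L(L+\log K)}{K}+C\tilde\varepsilon_{\mathrm{cal}}.
\]
\end{theorem}

The next theorem concerns the persistent chain, with no burn-in between steps. It assumes neither accuracy nor calibration, and $M$ may be much smaller than the relaxation time $\tau$.

\begin{theorem}\label{t:chain}
Let Assumption~\ref{a:pi} hold and use the log-SNR adapted discretization. Let \eqref{e:avg} be computed from a persistent chain whose kernel at $(t_k,y)$ preserves $q=q_{t_k}(\cdot|y)$ and has norm at most $1-1/\tau$ on the mean-zero functions in $L^2(q)$. Suppose that $\chi^2\big(\Law(X_0^0|\widetilde Y_{t_0}=y)\,\|\,q_{t_0}(\cdot|y)\big)\le d$ for all $y$. Then for every $M\ge1$,
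\[
\TV(\tilde\pi_T,\pi)\le\mathcal E+C\eta+C\sqrt{\Lambda\eta\min\Big\{\frac\tau M,\frac{\tau^2}{M^2}\Big\}},\qquad
\eta=\frac{(d+\log K)L(L+\log K)}{K}.
\]
\end{theorem}

\begin{corollary}\label{c:mala}
Let $f$ be $C^2$ with $\|\nabla^2f\|_{\mathrm{op}}\le t_0/(2\sigma^2)$, run MALA with step size $\sigma^2/(12dt_k)$, and start the first chain as in Theorem~\ref{t:chain}. Then that theorem applies with $\Lambda=2$ and $\tau=Cd$. Error $\mathcal E+\varepsilon$ is reached with a total of $KM=\Ot(d^2/\varepsilon^2)$ MALA moves for any $1\le M\le d$, and with $\Ot(d^2/\varepsilon^{3/2})$ moves for $M=\lceil d/\sqrt\varepsilon\,\rceil$. A start with $\chi^2\le e^{O(d)}$ suffices if $O(d^2)$ moves are discarded once, at time $t_0$.
\end{corollary}

\begin{remark}
As in \cite{K}, we do not bound $\TV(\tilde p_{t_0},p_{t_0})$. Moreover, an exact posterior sample given $Y_{t_0}$ already has law $\pi$. Theorem~\ref{t:chain} and Corollary~\ref{c:mala} therefore justify SLIPS as it is run, but they do not show that it is the cheapest use of a rapidly mixing chain. Theorem~\ref{t:main} does not require TV-accurate posterior samples.
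\end{remark}

\subsection{Proof strategy}\label{s:strategy}
Dividing $X$ and $Y$ by $\sigma$, we take $\sigma=1$ from now on. The error caused by stopping at time $T$ is known.

\begin{lemma}[{\cite[Lemma 3.6]{K}}]\label{l:info}
$\TV(\Law(Y_T/T),\pi)\le\frac12\|\nabla\log\pi\|_\pi\sqrt{d/T}$.
\end{lemma}

Fix a step $k$ and a history ending in $y$. Abbreviate $t=t_k$, $\delta=\delta_k$, $q=q_t(\cdot|y)$ and $u=u_t(y)$. For a random vector $V$, let
\[
Q_V=\Law\big(\delta(V-u)+\sqrt\delta\,G\big).
\]
After centering by $\delta u$, the exact increment has law $Q_X$ with $X\sim q$. The Euler increment with the exact denoiser has law $Q_u$, and the SLIPS increment has law $Q_{\hat u_k}$. Put $\kappa_k=\KL(Q_X\|Q_u)$. Our first lemma says that calibrated noise never increases this discretization error.

\begin{lemma}\label{l:pyth}
If $U$ is calibrated for $q$, then $\KL(Q_X\|Q_U)+\KL(Q_U\|Q_u)\le\kappa_k$.
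\end{lemma}

The proof combines convex order with log-convexity of a mixture, a device used for entropy comparisons in \cite{ENT}. Since $\sum_k\E\kappa_k\le d\Cd/2$, Pinsker's inequality would now give the rate $\sqrt{d/K}$. To remove the square root we use the backward equation, as in weak error analysis \cite{TT}. For a measurable $\varphi:\R^d\to[0,1]$, set
\[
F_s(z)=\E[\varphi(Y_T)|Y_s=z],\qquad\psi(w)=F_{t+\delta}(y+\delta u+w)-F_t(y),\qquad v_k=\|\psi\|_{Q_X}^2.
\]
Then $\int\psi\,dQ_X=0$. We show that $\psi$ is within about $\sqrt{\kappa_k}$ of a linear function. Linear functions do not distinguish $Q_U$ from $Q_X$, and these laws are at Hellinger distance at most $\sqrt{\kappa_k}$. The two small factors multiply.

\begin{lemma}\label{l:step}
We have $H^2(Q_{\hat u_k},Q_X)\le2\kappa_k+4\beta_k^2$ and
\[
\Big|\int\psi\,dQ_{\hat u_k}\Big|\lesssim\kappa_k+\frac{\delta_k\sqrt{\kappa_k}}{T-t_k}+\beta_k\sqrt{v_k}+\beta_k^2.
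\]
\end{lemma}

These errors accumulate along the algorithm, while we control them along the exact process. We therefore stop when the likelihood ratio of the two paths leaves $[1/2,2]$. The probability of stopping is bounded by a sum of \emph{squared} Hellinger distances, which is of order $d/K$ as well. This plays the role of the killed processes in \cite{LY}.

\section{Optimal dependence on the dimension}\label{s:opt}
With an accurate denoiser, $\Ot(\sqrt d)$ calls suffice for general targets \cite{CCCLWZ,WZ}. Calibration alone does not allow this. An \emph{oracle} answers each query $(t,y)$ with an independent draw $\hat u$ from a law depending on $(t,y)$. We call it \emph{$b$-calibrated} if, for every $t>0$, its answer can be coupled with some $U$ calibrated for $q_t(\cdot|y)$ so that $\E|\hat u-U|^2\le b^2/t$ on average over $y\sim p_t$.

\begin{theorem}\label{t:lower}
For every $c\ge1$ there are $c_1,c_2>0$ such that the following holds for large $d$. For every randomized algorithm that accesses the target only through at most $c_1d/\log^2d$ adaptive oracle calls, there are a mixture $\pi$ of Gaussians with identity covariance, with $\int|x|^2d\pi\le d^{c_2}$, and a $d^{-c}$-calibrated oracle, for which the output law is at TV distance at least $1/2$ from $\pi$.
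\end{theorem}

On this class $\|\nabla\log\pi\|_\pi^2\le d$ and $\KL(p_{t_0}\|\N(0,t_0I))\le t_0d^{c_2}/2$, both by convexity. Also $\ecal^2\le2Ld^{-2c}$ on the log-SNR adapted grid. For fixed $\varepsilon$, Corollary~\ref{c:main} thus shows that SLIPS with a Gaussian start at a polynomially small $t_0$ needs $O(d\log^2d)$ calls. Hence SLIPS is optimal among all algorithms on this class, up to logarithms. The lower bound concerns calibrated oracles in general, and not the particular estimator \eqref{e:avg}.

\begin{remark}
The rate $\sqrt d/K$ in Theorem~\ref{t:pi} is attained by the discretization error of SLIPS. Take $\pi=\N(0,I)$, an exact start, $t_0\le1$, $T\ge4$, $h\le1$, and $M\ge2$ independent posterior samples. Then $\widetilde Y_{t_k}/(1+t_k)$ has independent centered Gaussian increments, of variance $(\delta_k+\delta_k^2/(M(1+t_k)))/(1+t_{k+1})^2$ per coordinate. The exact process corresponds to $M=1$. The final variances are at most $1$ and differ by $\gtrsim h$, so $\TV(\tilde p_T,p_T)\gtrsim\min\{1,h\sqrt d\}$. For exact scores, see \cite{JZL}.
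\end{remark}

\section{SLIPS vs.\ samplers with accurate scores}\label{s:comp}
For $\pi=\N(0,I)$ and $t\ge1$, the average of $M$ independent posterior samples has $t\,\E|\hat u-u|^2\ge d/(2M)$. Table~\ref{tab} lists what each guarantee then requires.

\begin{table}[ht]
\centering
\caption{Requirements for TV error $\varepsilon$, up to logarithms.}\label{tab}
\begin{tabular}{llccc}
\toprule
Guarantee & Error measure & Calls & Samples per call & Total\\
\midrule
SLIPS \cite{K} & $L^2$ & $d/\varepsilon^2$ & $d/\varepsilon^2$ & $d^2/\varepsilon^4$\\
DDPM \cite{LY} & $L^2$ & $d/\varepsilon$ & $d/\varepsilon^2$ & $d^2/\varepsilon^3$\\
Rejection sampler \cite{CCDRa} & $L^2$ & $d$ & $d/\varepsilon^2$ & $d^2/\varepsilon^2$\\
Adaptive samplers \cite{CCCLWZ,WZ} & $L^2$ & $\sqrt d$ & $d^{3/2}/\varepsilon^2$ & $d^2/\varepsilon^2$\\
\midrule
Corollary~\ref{c:main} & calibration & $d/\varepsilon$ & any $M\ge1$ & $d/\varepsilon$\\
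Theorem~\ref{t:pi}, $\Lambda=O(1)$ & calibration & $\sqrt d/\varepsilon$ & any $M\ge1$ & $\sqrt d/\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

For accurate scores, the rate $d/K$ is due to Li and Yan \cite{LY}, and the rate $\sqrt d/K$ under a smoothness condition is due to Jiao, Zhou and Li \cite{JZL}. Our theorems give these rates when the estimator is as noisy as the posterior itself.

That centered noise is less harmful than bias is known in other settings. Das, Nagaraj and Raj \cite{DNR} use it for stochastic gradient Langevin dynamics. Arsenyan, Vardanyan and Dalalyan \cite{AVD} treat noisy scores in Wasserstein distance under conditions of log-concavity type. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDRb} show that their rejection sampler tolerates unbiased light-tailed gradients, at an additive cost proportional to the total variance. They remark, without carrying it out, that this extends to diffusion models. We expect such an extension to need $d\,\mathrm{polylog}(d/\varepsilon)$ calls in our setting, so we do not claim that our dependence on $\varepsilon$ is optimal among all algorithms. That route would not apply to SLIPS, and since the total variance is of order $d$, it would not give the sublinear bound of Theorem~\ref{t:pi}.

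Finally, the MCMC guarantees of \cite{HDHMZ} use many independent chains at each step, whereas Theorem~\ref{t:chain} uses one chain for the whole run.

\section{Conclusion}\label{s:concl}
The TV error of SLIPS is controlled by the calibration error of its drift estimator, which can vanish even when the $L^2$ error is large. This accounts for the small number of samples used per step in practice, and it gives polynomial bounds for a single persistent MALA chain. It remains open to analyze the Langevin-within-Langevin initialization of \cite{GNGD}, and to decide whether the square root in Theorem~\ref{t:chain} can be removed for MALA.

\appendix
\section*{Organization of the Appendix}
Appendix~\ref{A} proves Theorem~\ref{t:main} and its corollary. Appendix~\ref{B} proves Theorem~\ref{t:pi}, Appendix~\ref{C} treats the persistent chain, and Appendix~\ref{D} proves the lower bound. Throughout, $\sigma=1$. Replacing $\tilde p_{t_0}$ by $p_{t_0}$ while keeping all kernels changes the law of the iterates by at most $\TV(\tilde p_{t_0},p_{t_0})$. By Lemma~\ref{l:info}, each upper bound therefore reduces to bounding $\TV(\tilde p_T,p_T)$ for an exact start.

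\section{Proofs of the main results}\label{A}
Write $u_s=u_s(Y_s)$ and $\Gamma_s=\Cov(X|Y_s)$. We use the standard identity $du_s=\Gamma_s\,d\bar B_s$, see \cite[Appendix A.3]{K}. It is applied conditionally on $Y_t$ for some $t>0$, so $X$ has all moments.

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:main}}
We need two auxiliary facts. The summation in the first comes from \cite{BBDD,K}. The second is a discrete version of the Hellinger process estimates in \cite[Chapter V]{JS}.

\begin{lemma}\label{l:kappa}
We have $\kappa_k=\frac12\int_{t_k}^{t_{k+1}}\E[|u_s-u_{t_k}|^2\,|\,Y_{t_k}=y]\,ds$. Along the exact process, $\sum_k\E\kappa_k\le d\Cd/2$ and $\E\kappa_k\le(d\delta_k/t_k)^2$.
\end{lemma}
\begin{proof}
By It\^o's formula, $\log(dQ_X/dQ_u)$ evaluated at the centered increment equals $\int\langle u_s-u_{t_k},d\bar B_s\rangle+\frac12\int|u_s-u_{t_k}|^2ds$. This gives the identity.

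Let $m(s)=\E\Tr\Gamma_s$. By the martingale property, $m$ is decreasing and $\E\kappa_k=\frac12\int_{t_k}^{t_{k+1}}(m(t_k)-m(s))\,ds$. We have $\|\Gamma_s\|_F\le\Tr\Gamma_s\le\E[|X-Y_s/s|^2|Y_s]$ and $X-Y_s/s\sim\N(0,I/s)$. Hence $m(s)\le d/s$ and $-m'(s)=\E\|\Gamma_s\|_F^2\le3d^2/s^2$. The second bound gives the last claim. The first bound and summation by parts give $\sum_k\delta_k(m(t_k)-m(t_{k+1}))\le d\Cd$.
\end{proof}

\begin{lemma}\label{l:stop}
Let $P,A$ be laws of a sequence $y_{0:K}$ with the same initial law, whose history-dependent kernels $P_k,A_k$ have positive densities. Let $Z_k=dA/dP$ on $\F_k=\sigma(y_{0:k})$, let $S=\inf\{k:Z_k\notin[1/2,2]\}$, and put $\mathfrak h=\sum_{k<K}\E_P[\one_{k<S}H^2(P_k,A_k)]$. Then $A(S\le K)\le17\mathfrak h$ and $\TV(A,P)\lesssim\sqrt{\mathfrak h}$.
\end{lemma}
\begin{proof}
We have $\E_P[\sqrt{Z_{k+1}}|\F_k]=\sqrt{Z_k}\,(1-H^2(P_k,A_k)/2)$ and $\E_PZ_{S\wedge K}=1$. Hence
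\[
\E_P\big(\sqrt{Z_{S\wedge K}}-1\big)^2=\sum_{k<K}\E_P\big[\one_{k<S}\sqrt{Z_k}\,H^2(P_k,A_k)\big]\le\sqrt2\,\mathfrak h.
\]
Since $z\le12(\sqrt z-1)^2$ outside $[1/2,2]$, we get $A(S\le K)=\E_P[Z_S\one_{S\le K}]\le17\mathfrak h$. For any event $E$, the event $E\cap\{S>K\}$ lies in $\F_{S\wedge K}$. Thus $A(E)-P(E)\le(\sqrt2\mathfrak h)^{1/2}+17\mathfrak h$, which suffices because $\TV\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $P$ be the law of $(Y_{t_k})_k$ and $A$ that of SLIPS with exact start. With $S$ as in Lemma~\ref{l:stop}, put $b^2=\sum_k\E_P[\one_{k<S}\beta_k^2]$, so that $b\le\ecal$. We prove
\begin{equation}\label{e:local}
A(S\le K)\lesssim d\Cd+b^2,\qquad\TV(\tilde p_T,p_T)\lesssim\min\{d(\Cd+\Ce),\sqrt{d\Cd}\}+b.
\end{equation}
Lemmas~\ref{l:step} and~\ref{l:kappa} give $\mathfrak h\le d\Cd+4b^2$. Lemma~\ref{l:stop} then gives the first inequality and the bound $\sqrt{d\Cd}+b$.

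For the other bound, fix $\varphi$ and let $N_k=F_{t_k}(y_k)$. Under $P$ this is a $[0,1]$-valued martingale, so $\sum_k\E_Pv_k\le1/4$ and $\E_PN_K=\E_AN_0$. Since $Z_k\le2$ on $\{k<S\}$,
\[
|\E_AN_K-\E_PN_K|\le A(S<K)+2\sum_{k<K}\E_P\Big[\one_{k<S}\Big|\int\psi\,dQ_{\hat u_k}\Big|\Big].
\]
Insert Lemma~\ref{l:step}. By Lemma~\ref{l:kappa} and Cauchy--Schwarz, its four terms sum to at most $d\Cd/2$, $d\Ce$, $b/2$ and $b^2$. We may assume $b\le1$, and \eqref{e:local} follows by taking the supremum over $\varphi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
On this grid $\Cd\le h+Kh^2$. Since $T-t_k\ge(K-k)\delta_k$, also $\Ce\le h(1+\log K)$. Use $h\le2L/K$, and use \eqref{e:w2} for the claim on $\ecal$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:pyth}}
\begin{proof}
The function
\[
\chi(w)=\log\frac{dQ_U}{dQ_u}(w)=\log\E\exp\big(\langle w,U-u\rangle-\delta|U-u|^2/2\big)
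\]
is convex and lies between $-\delta\E|U-u|^2/2$ and $|w|^2/(2\delta)$. Moreover $\delta(U-u)+\sqrt\delta G$ is the conditional expectation of $\delta(X-u)+\sqrt\delta G$ given $(U,G)$. By Jensen's inequality, $\int\chi\,dQ_X\ge\int\chi\,dQ_U=\KL(Q_U\|Q_u)$. Finally, $\KL(Q_X\|Q_U)=\kappa_k-\int\chi\,dQ_X$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:step}}
We drop the index $k$ and first show that $\psi$ is nearly linear.

\begin{lemma}\label{l:lin}
There is $g\in\R^d$ such that $R(w)=\psi(w)-\langle g,w\rangle$ satisfies $\|R\|_{Q_X}\lesssim\sqrt\kappa+\delta/(T-t)$.
\end{lemma}
\begin{proof}
If $\delta\ge(T-t)/2$, take $g=0$. Otherwise condition on $Y_t=y$ and let $s\in[t,t+\delta]$, so that $T-s\ge(T-t)/2$. Put $N_s=F_s(Y_s)$, $g_s=\nabla F_s(Y_s)$ and $\Delta_s=u_s-u$. Before time $T$, the function $F$ is smooth and solves $\partial_sF+\langle u_s(\cdot),\nabla F\rangle+\frac12\Tr\nabla^2F=0$. The Jacobian of the denoiser is the posterior covariance. Differentiating the equation in space and applying It\^o's formula gives
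\begin{equation}\label{e:g}
dN_s=\langle g_s,d\bar B_s\rangle,\qquad dg_s=\nabla^2F_s(Y_s)\,d\bar B_s-\Gamma_sg_s\,ds.
\end{equation}

\emph{The martingale part.} The laws of $Y_T$ given $Y_s=z$ form an exponential family in $z$ with statistic $Y_T/(T-s)$. After centering, this statistic is $V=\xi+G/\sqrt{T-s}$, where $\xi=X-u_s$ and $G=(B_T-B_s)/\sqrt{T-s}$. Hence $\nabla^2F_s=\E_s[(\varphi(Y_T)-N_s)VV^\top]$, where $\E_s$ is expectation given $Y_s$. The factor $\varphi(Y_T)-N_s$ is centered and bounded by $1$. For a symmetric matrix $D$ with $\|D\|_F=1$, it follows that
\begin{align*}
\Tr(D\nabla^2F_s)&\le\E_s|\xi^\top D\xi|+\frac{2\,\E_s|\xi^\top DG|}{\sqrt{T-s}}+\frac{\E|G^\top DG-\Tr D|}{T-s}\\
&\le\|\Gamma_s\|_F+2\sqrt{\frac{\|\Gamma_s\|_F}{T-s}}+\frac{\sqrt2}{T-s}.
\end{align*}
For the first term we used $|\xi^\top D\xi|\le\xi^\top(D^2)^{1/2}\xi$. Thus $\|\nabla^2F_s\|_F\le2\|\Gamma_s\|_F+3/(T-s)$. Since $\E\int_t^s\|\Gamma_r\|_F^2dr=\E|\Delta_s|^2$,
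\[
\Big\|\int_t^s\nabla^2F_r\,d\bar B_r\Big\|_{L^2}\le2\|\Delta_s\|_{L^2}+\frac{6\sqrt\delta}{T-t}.
\]

\emph{The drift.} The integral of $\Gamma_rg_r$ is the covariation of $\Delta$ and $N$, so
\[
\int_t^s\Gamma_rg_r\,dr=\Delta_s(N_s-N_t)-\int_t^s(N_r-N_t)\,d\Delta_r-\int_t^s\Delta_r\,dN_r.
\]
The first two terms have $L^2$ norm at most $\|\Delta_s\|_{L^2}$, because $|N_r-N_t|\le1$. For the third, let $\Delta_r^*=\sup_{t\le r'\le r}|\Delta_{r'}|^2$. The conditional expectation of $[N]_s-[N]_r$ at time $r$ is at most $1/4$. Integration by parts, optional projection and Doob's inequality give
\[
\E\int_t^s|\Delta_r|^2\,d[N]_r\le\E\int_t^s([N]_s-[N]_r)\,d\Delta_r^*\le\tfrac14\E\Delta_s^*\le\E|\Delta_s|^2.
\]
By \eqref{e:g}, we conclude that $\|g_s-g_t\|_{L^2}\le5\|\Delta_s\|_{L^2}+6\sqrt\delta/(T-t)$.

\emph{Choice of $g$.} All remaining integrals are over $[t,t+\delta]$. Let $g=\delta^{-1}\int\E g_s\,ds$. Then $\delta|g|^2\le\int\E|g_s|^2ds\le1/4$. A mean minimizes the quadratic error, so by Lemma~\ref{l:kappa},
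\[
\int\E|g_s-g|^2ds\le\int\E|g_s-g_t|^2ds\le100\kappa+\frac{72\delta^2}{(T-t)^2}.
\]
The centered increment is $W=\int d\bar B_s+\int\Delta_s\,ds$, and $\psi(W)=N_{t+\delta}-N_t$. Therefore
\[
R(W)=\int\langle g_s-g,d\bar B_s\rangle-\Big\langle g,\int\Delta_s\,ds\Big\rangle.
\]
The second moment of the first term was just bounded. That of the second is at most $\delta|g|^2\cdot2\kappa\le\kappa/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:step}]
For laws $P,Q$ and a function $\phi$, the Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{e:hel}
\Big|\int\phi\,d(P-Q)\Big|\le H(P,Q)(\|\phi\|_P+\|\phi\|_Q),\qquad\|\phi\|_Q\le\|\phi\|_P+\|\phi\|_\infty H(P,Q).
\end{equation}
Lemma~\ref{l:pyth} gives $H(Q_U,Q_X)\le\sqrt\kappa$. Joint convexity of $H^2$ gives
\begin{equation}\label{e:beta}
H^2(Q_{\hat u},Q_U)\le2\,\E\big[1-e^{-\delta|\hat u-U|^2/8}\big]\le2\beta^2.
\end{equation}
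The first claim follows.

Take $g$ and $R$ from Lemma~\ref{l:lin} and let $\omega(w)=(|\langle g,w\rangle|-1)_+$. Since $|\psi|\le1$, we have $\omega\le|R|\le\omega+2$. The function $\omega^2$ is convex, so calibration gives $\|\omega\|_{Q_U}\le\|\omega\|_{Q_X}\le\|R\|_{Q_X}$. Applying the second part of \eqref{e:hel} to $|R|-\omega$, we obtain $\|R\|_{Q_U}\le2\|R\|_{Q_X}+2\sqrt\kappa$. Both $Q_U$ and $Q_X$ are centered, so
\[
\Big|\int\psi\,dQ_U\Big|=\Big|\int R\,d(Q_U-Q_X)\Big|\le\sqrt\kappa\,\big(3\|R\|_{Q_X}+2\sqrt\kappa\big)\lesssim\kappa+\frac{\delta\sqrt\kappa}{T-t}.
\]
Finally, \eqref{e:hel} and \eqref{e:beta} give $|\int\psi\,d(Q_{\hat u}-Q_U)|\lesssim\beta(\sqrt v+\sqrt\kappa+\beta)$. Add the two bounds.
\end{proof}

\section{Sublinear dependence on the dimension}\label{B}
We use the following result of Bobkov and Ledoux \cite[Proposition 4.1]{BL}: if $q$ has Poincar\'e constant at most $c$, then $\int e^{\phi/\sqrt c}dq\le3$ for every centered $1$-Lipschitz function $\phi$.

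\begin{proof}[Proof of Theorem~\ref{t:pi}]
Apply Lemma~\ref{l:stop} with $P$ the law of SLIPS and $A$ the law of the scheme that uses $U_k$ in place of $\hat u_k$, both started from $\tilde p_{t_0}$. By \eqref{e:beta}, their distance is $\lesssim\tilde\varepsilon_{\mathrm{cal}}$. So we may assume $\hat u_k=U_k$, and then pass to an exact start. Put $\ell=4\log K$. We may also assume $\Lambda h(\sqrt d+\ell)\le1/8$, since otherwise the claim is trivial.

Fix a step and a history. Let $\Pi_a$ be the law at time $T$ obtained by moving to $y+\delta u+a+\sqrt\delta G$ and then following the exact process. We show that for every calibrated $U$, with $\xi=U-u$,
\begin{equation}\label{e:pi}
\TV(\E\,\Pi_{\delta\xi},\Pi_0)\lesssim K^{-2}+\Lambda h(\sqrt d+\ell)(\Lambda h+\delta/\theta).
\end{equation}
Here $\theta=T-t_{k+1}\ge\delta$ for $k<K-1$, and $\theta=\delta$ for $k=K-1$. The exact step is the case $U=X$, so \eqref{e:pi} bounds, up to a factor $2$, the effect of replacing the last remaining step of the scheme by an exact one. Replacing the steps in turn and using $\sum_k\delta_k/\theta_k\le2+\log K$ proves the theorem.

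\emph{Truncation.} Let $c=\Lambda/t$ and $r=\sqrt c\,(\sqrt d+\ell)$. The Poincar\'e inequality gives $\Cov(X)\preceq cI$. By the cited result and calibration, for every unit vector $w$,
\[
\Cov(\xi)\preceq cI,\qquad\E e^{|\xi|/\sqrt c}\le3e^{\sqrt d},\qquad\E e^{|\langle\xi,w\rangle|/\sqrt c}\le6.
\]
Hence $a=\delta\xi\one_{|\xi|\le r}$ differs from $\delta\xi$ with probability at most $3e^{-\ell}$, and $|\E a|^2\le3c\delta^2e^{-\ell}$ by Cauchy--Schwarz. Let $a'$ be an independent copy of $a$, and put $z=\langle a,a'\rangle$ and $z_0=\sqrt c\,\delta^2r$. Then
\begin{equation}\label{e:z}
c|z|\le c\delta^2r^2\le\tfrac1{64},\qquad\E e^{|z|/z_0}\le6,\qquad z_0/\theta\le\tfrac18.
\end{equation}

\emph{Iterating the Poincar\'e inequality.} Let $k<K-1$, condition on $G$, and put $y'=y+\delta u+\sqrt\delta G$ and $q'=q_{t+\delta}(\cdot|y')$. Started from $y'+a$, the exact process ends at $y'+\theta X'+n$. Here $X'$ has density $\rho_a\propto e^{\langle a,\cdot\rangle}$ with respect to $q'$. Independently, $n\sim\N(a,\theta I)$, with density $\gamma_a$ with respect to $\N(0,\theta I)$. After averaging over $a$, the pair $(X',n)$ has density $\Psi(x,n)=\E[\rho_a(x)\gamma_a(n)]$ with respect to $\mu=q'\otimes\N(0,\theta I)$, its law for $a=0$.

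We have $\nabla_x^j\Psi=\E[a^{\otimes j}\rho_a\gamma_a]$, whose mean in $x$ is $\E[a^{\otimes j}\gamma_a]$. Also $\int\gamma_a\gamma_{a'}\,d\N(0,\theta I)=e^{z/\theta}$. Applying the Poincar\'e inequality in $x$ to each entry of the tensor gives
\[
\|\nabla_x^j\Psi\|_\mu^2\le\E[z^je^{z/\theta}]+c\,\|\nabla_x^{j+1}\Psi\|_\mu^2\qquad(j\ge0).
\]
The remainder satisfies $c^j\|\nabla_x^j\Psi\|_\mu^2\le64^{-j}\|\Psi\|_\mu^2\to0$, where $\|\Psi\|_\mu<\infty$ because $a$ is bounded and $q'$ has Gaussian tails. Summing, and then using Taylor's formula and \eqref{e:z},
\[
\|\Psi\|_\mu^2-1\le\E\frac{e^{z/\theta}}{1-cz}-1\le(c+\theta^{-1})|\E a|^2+C(c+\theta^{-1})^2\,\E\big[z^2e^{|z|/\theta}\big]\lesssim e^{-\ell}+(c+\theta^{-1})^2z_0^2.
\]
The left side is a $\chi^2$ divergence. For $k=K-1$, the $\chi^2$ divergence of $\E\,\Pi_a$ from $\Pi_0$ equals $\E e^{z/\theta}-1$ and obeys the same bound. Taking square roots and using $c\delta=\Lambda h$ gives \eqref{e:pi}.
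\end{proof}

\section{The persistent chain}\label{C}

\subsection{Proof of Theorem~\ref{t:chain}}
We use Liu's inequality \cite{Liu}: if $q$ has Poincar\'e constant at most $c$, then $W_2^2(\nu,q)\le2c\,\chi^2(\nu\|q)$ for all $\nu$.

\begin{proof}
Put $\rho=\min\{\tau/M,\tau^2/M^2\}$. We may assume that $\eta$ and $\Lambda\eta\rho$ are below a small universal constant. Let $\ell=6(d+\log K)$ and
\[
D_k=\frac1M\sum_{j=1}^MX^k_j-X_M^k,\qquad E_k=\{t_k|D_k|^2>16\ell\},\qquad D_k'=D_k\one_{E_k^c}.
\]
We compare two schemes with the same chain kernels, both with $y_0\sim p_{t_0}$. The scheme $A$ uses the drift $X_M^k+D_k'$ and the given start of the chain. It coincides with SLIPS until some $E_k$ occurs. The scheme $P$ uses the drift $X_M^k$ and starts the chain from $q_{t_0}(\cdot|y_0)$. By invariance, Bayes' rule and induction, under $P$ the iterates have the law of $(Y_{t_k})_k$, and every $X_j^k$ has law $q_{t_k}(\cdot|y_k)$ given $\F_k=\sigma(y_{0:k})$. Expectations below are under $P$.

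\emph{The lag of the chain.} Let $r_k=dA/dP$ on $\sigma(y_{0:k},X_0^k)$. Then $Z_k=\E[r_k|\F_k]$ is the likelihood ratio of the iterates. Define $S$ as in Lemma~\ref{l:stop}, and put $s_k=r_k-Z_k$ and $w_k=\E[\one_{k<S}s_k^2]$. By hypothesis, $w_0\le d$. With $G_k$ the Gaussian noise of the scheme $P$,
\[
r_{k+1}=\E[r_k\mathcal L_k\,|\,\F_k,X_M^k,G_k],\qquad\mathcal L_k=\exp\big(\sqrt{\delta_k}\langle D_k',G_k\rangle-\delta_k|D_k'|^2/2\big).
\]
Split $r_k\mathcal L_k=r_k+r_k(\mathcal L_k-1)$. The conditional expectation of the first part is $Z_k$ plus the $M$-th power of the adjoint kernel applied to $s_k$, and it does not involve $G_k$. That of the second part has mean zero in $G_k$. The two are therefore orthogonal given $\F_k$. The variance of $\mathcal L_k$ in $G_k$ is at most $\theta=e^{16h\ell}-1$. With $g=1-(1-1/\tau)^{2M}\ge\frac12\min\{1,M/\tau\}$, we obtain
\[
\E[r_{k+1}^2|\F_k]\le Z_k^2+(1-g)\,\E[s_k^2|\F_k]+\theta\,\E[r_k^2|\F_k].
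\]
The left side equals $\E[Z_{k+1}^2+s_{k+1}^2|\F_k]\ge Z_k^2+\E[s_{k+1}^2|\F_k]$. Hence $w_{k+1}\le(1-g)w_k+\theta(4+w_k)$. Our smallness assumption gives $\theta\lesssim h\ell\lesssim\eta$ and $\theta\le g/2$. Therefore
\[
w_k\le d+4,\qquad\sum_{k<K}w_k\le\frac{2d+8K\theta}{g},\qquad h\sum_{k<K}w_k\lesssim\frac{\eta}{g}.
\]

\emph{The truncation.} Under $P$, each $X_j^k-y_k/t_k$ has law $\N(0,I/t_k)$. So $D_k/2$ is a convex combination of vectors with this law, and $\E e^{t_k|D_k|^2/16}\le2^{d/2}$. Thus $P(E_k)\le2^{d/2}e^{-\ell}$, and
\begin{equation}\label{e:clip}
A(E_k\cap\{k<S\})=\E[r_k\one_{k<S}\one_{E_k}]\le\sqrt{(d+8)P(E_k)}\lesssim K^{-3}.
\end{equation}

\emph{The calibration error.} Under $A$, the density of $\bar\nu_k$ with respect to the posterior is the average of the first $M$ powers of the adjoint kernel applied to $r_k/Z_k$. Its $\chi^2$ divergence is therefore at most $\alpha^2\E[s_k^2|\F_k]/Z_k^2$, where $\alpha=\min\{1,\tau/M\}$. The coupling in \eqref{e:w2} and Liu's inequality give, for the scheme $A$,
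\[
\beta_k^2\le A(E_k|\F_k)+2\Lambda h\alpha^2\,\E[s_k^2|\F_k]/Z_k^2.
\]
Since $Z_k\ge1/2$ on $\{k<S\}$ and $\alpha^2/g\le2\rho$, the quantity $b$ in \eqref{e:local} satisfies $b^2\lesssim K^{-2}+\Lambda\eta\rho$.

By \eqref{e:local}, the last iterate of $A$ is within $C(\eta+b)$ of $p_T$. By \eqref{e:local} and \eqref{e:clip}, some $E_k$ occurs under $A$ with probability $\lesssim\eta+b^2$. This bounds the distance between $A$ and SLIPS, and the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{c:mala}}
We follow the usual conductance argument \cite{DCWY}, with an acceptance bound that holds at every point. We need two facts. If $q$ is $m$-strongly log-concave and $S_1,S_2,S_3$ partition $\R^d$, then $q(S_3)\gtrsim\sqrt m\,\mathrm{dist}(S_1,S_2)\,q(S_1)q(S_2)$ \cite{CV}. The spectral gap of a reversible kernel is at least a constant times its squared conductance \cite{LS}.

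\begin{proof}
The posterior $q\propto e^{-V}$ at time $t\ge t_0$ has $(t/2)I\preceq\nabla^2V\preceq\lambda I$ with $\lambda=3t/2$. So Assumption~\ref{a:pi} holds with $\Lambda=2$.

Let $\gamma=1/(12dt)$, let $x'=x-\gamma\nabla V(x)+\sqrt{2\gamma}\,G$ be the proposal, and put $w=\nabla V(x')-\nabla V(x)$. The logarithm of the Metropolis ratio is
\[
V(x)-V(x')+\tfrac12\langle x'-x,\nabla V(x)+\nabla V(x')\rangle+\tfrac\gamma4\big(|\nabla V(x)|^2-|\nabla V(x')|^2\big).
\]
Convexity and smoothness give $V(x)-V(x')\ge\langle\nabla V(x'),x-x'\rangle+|w|^2/(2\lambda)$. As $\gamma\lambda\le1$, the logarithm is at least
\[
-\sqrt{\gamma/2}\,\langle G,w\rangle+|w|^2/(4\lambda)\ge-\gamma\lambda|G|^2/2.
\]
Hence the rejection probability is at most $\gamma\lambda d/2=1/16$ at every $x$.

The map $x\mapsto x-\gamma\nabla V(x)$ is nonexpansive, so proposals from points at distance at most $\sqrt\gamma/4$ differ by at most $1/8$ in TV. The MALA kernel $\mathsf P$ from such points differs by at most $1/4$, and so does $\mathsf P^2$. For a set $E$ with $q(E)\le1/2$, let
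\[
S_1=\{x\in E:\mathsf P^2(x,E^c)<\tfrac14\},\qquad S_2=\{x\notin E:\mathsf P^2(x,E)<\tfrac14\},
\]
and let $S_3$ be the rest of the space. Then $\mathrm{dist}(S_1,S_2)\ge\sqrt\gamma/4$, and by reversibility $\int_E\mathsf P^2(x,E^c)\,q(dx)\ge q(S_3)/8$. Either $q(S_3)\ge q(E)/2$, or else $q(S_1)\ge q(E)/2$ and $q(S_2)\ge1/4$. In both cases $q(S_3)\gtrsim q(E)/\sqrt d$. So $\mathsf P^2$ has spectral gap $\gtrsim1/d$. Since $\mathsf P$ is self-adjoint, its norm on mean-zero functions is at most $1-1/(Cd)$.

The counts follow by substituting $\tau=Cd$ in Theorem~\ref{t:chain}. The last claim holds because $n$ moves multiply $\chi^2$ by at most $e^{-2n/\tau}$.
\end{proof}

\section{Optimality of the dimension dependence}\label{D}
We use a random code of unknown rate, as do Xun and Price \cite{XP}. Cutoffs on the likelihood ratio of a codeword also appear in \cite{WZ,CCCLWZ}. The additional point here is that a calibrated oracle need only reveal a codeword with probability equal to its posterior weight.

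\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{The target.} Let $\zeta=d^{-4c-8}$, $a=\lceil2\log_2(1/\zeta)\rceil$ and $D=2^a\ge\zeta^{-2}$. Draw $J$ uniformly from the $d$ integers in $((a-3)d,(a-2)d]$. Put $n=2^J$, draw $x_1,\dots,x_n$ independently from $\N(0,D^2I)$, and let $\pi=n^{-1}\sum_i\N(x_i,I)$.

For a query $(t,y)$, write $z=y/t$ and $s^2=1+1/t$. If $\iota$ is the mixture index, then $Y_t/t\sim\N(x_\iota,s^2I)$ and $\E[X|\iota,Y_t=y]=(x_\iota+y)/(1+t)$.

As a reference model, take $x\sim\N(0,D^2I)$ and $z=x+sG$. Let $p^\circ$ be the density of $z$. Let $P^\circ$ be the posterior of $x$, with expectation $\E^\circ$ and with density $\varrho$ relative to the prior. It is an isotropic Gaussian with mean $m=D^2z/(D^2+s^2)$ and variance at most $s^2$. Put
\[
\ell_i=\varrho(x_i)/n,\qquad\Phi(j)=P^\circ(\varrho\le2^j).
\]
Given the codewords, $(z,\iota=i)$ has joint density $p^\circ(z)\ell_i$. For fixed $z$ and $J$, averaging over the codewords gives
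\begin{equation}\label{e:mean}
\E\sum_i\ell_i\,\phi(x_i)=\E^\circ\phi(x).
\end{equation}

\emph{The oracle.} We declare certain indices \emph{light}:
\begin{enumerate}
\item[(i)] if $\Phi(J-a)\ge\zeta$, those with $\ell_i\le1/D$;
\item[(ii)] if $\Phi(J)<\zeta$, those with $\ell_i\le1$;
\item[(iii)] otherwise, none.
\end{enumerate}
The oracle draws $\iota$ from its posterior. It returns the \emph{default answer} $(m+y)/(1+t)$ if $\iota$ is light, and $(x_\iota+y)/(1+t)$ otherwise.

\emph{Calibration.} Put
\[
Z=\sum_{i\text{ light}}\ell_i,\qquad V=\sum_{i\text{ light}}\ell_i(x_i-m),\qquad W=\sum_{i=1}^n\ell_i|x_i-m|^4.
\]
Replacing $m$ by $m+V/Z$ in the default answer gives a conditional expectation of $X$, hence a calibrated $U$. With $0/0=0$, the mean squared difference over $y\sim p_t$ is $e_t/(1+t)^2$, where
\[
e_t=\int p^\circ(z)\,\frac{|V|^2}{Z}\,dz.
\]
We bound the average of $e_t$ over the codewords. By Cauchy--Schwarz, $|V|^2/Z\le\sqrt{ZW}$, and $\E W\le3d^2s^4$ by \eqref{e:mean}. In case (ii), $\E Z<\zeta$, so $\E[|V|^2/Z]\lesssim ds^2\sqrt\zeta$. In case (i), distinguishing $Z\ge\zeta$ from $Z<\zeta$ and using independence of the codewords,
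\[
|V|^2/Z\le|V|^2/\zeta+\sqrt{\zeta W},\qquad\E|V|^2\le ds^2/D+|\bar V|^2,\qquad\bar V=\E^\circ\big[(x-m)\one_{\varrho\le2^{J-a}}\big].
\]

Suppose first that $s^2\le D$. The set $\{\varrho\le2^{J-a}\}$ is the complement of a ball centered at $z$. For any $r$, the function $\mu\mapsto\mathbb P(|G+\mu|\ge r)$ is even, has gradient $\E[G\one_{|G+\mu|\ge r}]$, and has Hessian of operator norm at most $\sqrt2$. Hence $|\bar V|^2\le2|m-z|^2$. The $p^\circ$-average of the right side is $2ds^4/(D^2+s^2)\le2ds^2/D$.

Suppose next that $s^2>D$. Then $|\bar V|^2\le s^2P^\circ(\varrho>2^{J-a})$ by Cauchy--Schwarz, and
\[
\log\varrho\le\frac d2\log(1+D)+\frac{|z|^2}{2(D^2+s^2)}.
\]
For large $d$ we have $(J-a)\log2-\frac d2\log(1+D)\ge3d$. So the $p^\circ$-average of $|\bar V|^2$ is at most $s^2\,\mathbb P(|G|^2\ge6d)\le s^2e^{-d}$.

Altogether, $\E e_t\lesssim ds^2\sqrt\zeta=s^2d^{-2c-3}$ for large $d$. Call $t$ \emph{bad} for the instance if $e_t>s^2d^{-2c}$. A fixed $t$ is bad with probability $\lesssim d^{-3}$. At bad times we redefine the oracle so that no index is light. Since $s^2/(1+t)^2\le1/t$, the oracle is now $d^{-c}$-calibrated for every instance.

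\emph{A fixed query.} Fix $(t,y)$, which fixes $\Phi$. An answer other than the default requires one of four events.
\begin{enumerate}
\item The time $t$ is bad. This has probability $\lesssim d^{-3}$.
\item Case (iii) holds. As $\Phi$ is monotone, this happens for at most $a$ values of $J$, so with probability at most $a/d$.
\item Some $\ell_i$ exceeds $1$. Given $J$, the expected number of such indices is $\E^\circ[(2^J/\varrho)\one_{\varrho>2^J}]$. The sum over $J$ is at most $2$, so the probability is at most $2/d$.
\item Case (i) holds and $1/D<\ell_\iota\le1$. Given $J$, the sum $Z$ has mean $\Phi(J-a)\ge\zeta$ and variance at most $\Phi(J-a)/D$. So $Z\ge\Phi(J-a)/2$ except with probability $4\zeta$. By \eqref{e:mean}, the event has conditional probability at most
\[
4\zeta+\min\Big\{1,\;2\,\frac{\Phi(J)-\Phi(J-a)}{\Phi(J-a)}\Big\}\le4\zeta+2\log_2\frac{\Phi(J)}{\Phi(J-a)}.
\]
Summed over the values of $J$ in case (i), the logarithms telescope in each residue class modulo $a$. The probability is thus at most $4\zeta+2a\log_2(1/\zeta)/d$.
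\end{enumerate}
In total, the probability is at most $Ca^2/d$, and $a\lesssim c\log d$.

\emph{Adaptive algorithms.} Run the algorithm with the default answer to every query. The queries and the output of this run are independent of the instance. The true run coincides with it until the first answer that is not the default. By the union bound, for small $c_1$ the two runs agree with probability at least $0.9$.

Let $E$ be the union of the balls of radius $2\sqrt d$ around the codewords. By Markov's inequality, $\pi(E)\ge3/4$. Each ball has volume at most $(8\pi e)^{d/2}$, and $n\le(D/4)^d$. So a point independent of the instance lies in $E$ with probability at most $(D/4)^d(2\sqrt e/D)^d=(\sqrt e/2)^d$. On average over the instance, the TV error is therefore at least $0.65-o(1)$.

Finally, $\int|x|^2d\pi\le d^2(D^2+1)$ except with probability $1/d$, and $D$ is polynomial in $d$. Hence some instance satisfies the moment bound and has TV error at least $1/2$.
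\end{proof}

\end{document}
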